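# The Exact Limits of Momentum Compression for Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers replace the momentum of a weight matrix by a small summary of past gradients. We determine how accurate such a summary can be when the gradients are a low-rank signal plus Gaussian noise. For $m\times n$ gradients with $m\asymp n$, we prove that an algorithm retaining $o(n^2)$ bits of each gradient learns no more about a typical row of the signal than a fixed-dimensional Gaussian channel reveals. This yields a recursion that bounds the accuracy for every fixed rank, factor distribution and law of drift, with no restriction on computation. A filter with $O(n\log n)$ bits attains the bound whenever the recursion has a unique solution, which is always the case for small batches. For square matrices with Gaussian autoregressive factors, the momentum recursion of MLorc converges to this optimum. At twice the batch size it is at least as accurate as any algorithm with unlimited memory. For sparse factors, no fixed increase in batch size replaces memory.

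## 1 INTRODUCTION

Optimizer states account for much of the memory needed to fine-tune a large language model. LoRA (Hu et al., 2022) shrinks them by restricting the weight update, and GaLore (Zhao et al., 2024) by projecting onto singular vectors of one stochastic gradient. MLorc (Shen et al., 2025) instead adds each gradient to the momentum and truncates the sum to low rank. Its premise is that gradients have a low-rank signal which a single noisy sample locates poorly.

The existing theory does not test this premise. The convergence theorem of Shen et al. needs a momentum coefficient of order $1/\sqrt{mn}$ and large batches, so it does not cover the regime in which momentum averages noise. They also ask whether a better compression strategy exists. Answering this requires a comparison with every possible summary, including sketches, quantized states and summaries that take exponential time to compute.

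We make this comparison in the spiked matrix model, with a signal that changes over time. Two features make it difficult. Each gradient is available in full before it is discarded, so the algorithm can run an SVD or an exhaustive search on it. The signal may also be sparse or discrete, in which case Cramér–Rao bounds are not sharp. We address both by showing that, for a typical row, the algorithm's entire history can be simulated from a Gaussian channel.

Our contributions are the following.

- We prove a bound on the accuracy of all algorithms with subquadratic memory, for arbitrary factor distributions and dynamics. We give a filter that attains it under a uniqueness condition (Theorem 3.3).
- For Gaussian autoregressive factors, we prove that the MLorc recursion with an explicit momentum coefficient is exactly optimal in this class. Unlimited memory is worth less than a doubling of the batch size (Theorem 4.1).
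- For sparse factors, we prove that memory can be worth an arbitrarily large factor in batch size. The optimal low-memory accuracy can be near zero or near one, depending on the initialization (Theorem 4.2).

## 2 RELATED WORK

**Low-rank optimizers.** He et al. (2024) show that noise can prevent GaLore from converging. Wang et al. (2026) analyze a low-rank momentum method up to an error floor, and Luo et al. (2026) select the subspace by drift-aware streaming PCA. These works study particular algorithms.

**Streaming PCA and memory.** Mitliagkas et al. (2013) and Wang et al. (2018) analyze streaming algorithms in spiked models, and Bienstock et al. (2022) give minimax rates under drift. Memory lower bounds are known for tensor PCA (Dudeja and Hsu, 2024), adversarial streams (Price and Xun, 2024) and planted structures (Garg et al., 2026). They bound the order of the resources needed, whereas we identify the limiting accuracy. The first estimate in Lemma B.1 is the Fisher information bound of Barnes et al. (2020).

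**Message passing.** Our recursion has the form of the state evolution for mini-batch approximate message passing (AMP) of Manoel et al. (2017). Celentano et al. (2020) prove that AMP is optimal among general first-order methods. Our filter adapts the orthogonalization of Montanari and Wu (2022), and removing a few rows is the cavity idea from statistical physics. The new ingredient is a converse for arbitrary algorithms, limited only by memory. A factor of two between online and offline learning appeared for the perceptron in Kinouchi and Caticha (1992). The last threshold in Table 1 has an analogue for dynamic networks (Ghasemian et al., 2016).

## 3 PRELIMINARIES AND OPTIMAL COMPRESSION

### 3.1 Preliminaries

**Notation.** We write $[X]_k$ for a best rank-$k$ approximation of $X$, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The symbol $o_P(1)$ denotes a quantity tending to zero in probability as $n\to\infty$.

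#### 3.1.1 MLorc

After dividing the momentum by $1-\beta$, MLorc stores

$$M_t=[\beta M_{t-1}+G_t]_k. \tag{1}$$

Shen et al. approximate the truncation by randomized SVD. We analyze the exact truncation.

#### 3.1.2 Gradient streams and trackers

**Assumption 3.1.** The rank $k$ and $\lambda>0$ are fixed, $m/n\to\alpha\in(0,\infty)$, and

$$G_t=\sqrt{\lambda/n}\;U_tV_t^\top+Z_t,\qquad t\ge1. \tag{2}$$

The matrices $Z_t$ have independent standard Gaussian entries. The rows of $(U_t)_{t\ge0}$ are independent copies of a process $(u_t)_{t\ge0}$ in $\mathbb R^k$, and those of $(V_t)_{t\ge0}$ are independent copies of $(v_t)_{t\ge0}$. The arrays $U,V,Z$ are independent. Both processes have finite fourth moments and do not depend on $n$. For $t\ge1$, the matrices $\Sigma^u_t=\mathbb E u_tu_t^\top$ and $\Sigma^v_t=\mathbb E v_tv_t^\top$ are positive definite.

The processes need not be Gaussian, Markov or stationary. Averaging independent gradients multiplies $\lambda$ by their number, so $\lambda$ is proportional to the batch size. The pair $U_0,V_0$ represents initial knowledge and may be zero.

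**Definition 3.2.** An *$S$-bit tracker* has a random seed $\omega$. At step $t$ it produces a message $a_t\in\{0,1\}^S$ and a matrix $D_t$. Both are arbitrary measurable functions of $(\omega,U_0,V_0,a_{<t},G_t)$. The tracker is *subquadratic* if $S=o(n^2)$. Its *alignment* is

$$\operatorname{al}_t(D_t)=\frac{\langle D_t,U_tV_t^\top\rangle}{\|D_t\|_F\,\|U_tV_t^\top\|_F},$$

with $0/0=0$.

Alignment is the first-order decrease in loss along $-D_t$, relative to the best direction of the same length. Every algorithm with $S$ bits of persistent state is an $S$-bit tracker. The output may have any rank and may use the entire current gradient.

### 3.2 Optimal Compression

For positive semidefinite $k\times k$ matrices $\Gamma_s$, consider the channel

$$y_s=\Gamma_s^{1/2}u_s+z_s,\qquad z_s\sim N(0,I_k)\ \text{independent}.$$

We call $\Gamma_s$ its signal-to-noise ratio (SNR). Put $\hat u_t=\mathbb E[u_t\mid u_0,y_{1:t}]$ and $\mathcal Q^u_t(\Gamma_{1:t})=\mathbb E\hat u_t\hat u_t^\top$, and define $\mathcal Q^v_t$ likewise. Our recursion is

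$$Q^u_t=\mathcal Q^u_t(\lambda Q^v_1,\dots,\lambda Q^v_t),\qquad Q^v_t=\mathcal Q^v_t(\alpha\lambda Q^u_1,\dots,\alpha\lambda Q^u_t). \tag{3}$$

The right sides are continuous and increasing (Fact A.1). Given the earlier steps, iteration from $(\Sigma^u_t,\Sigma^v_t)$ therefore reaches a greatest solution, and iteration from $(0,0)$ reaches a least one. Let $\mathcal A_t^+$ be the value of

$$\sqrt{\operatorname{tr}(Q^u_tQ^v_t)\big/\operatorname{tr}(\Sigma^u_t\Sigma^v_t)}$$

when the greatest solution is taken at every step. Define $\mathcal A_t^-$ using the least solutions.

#### 3.2.1 Algorithm and Implementation

Our filter keeps a short record for each row and column, initially the corresponding row of $U_0$ or $V_0$. Appendix B.2 specifies its functions $f$ and vectors $d$, which depend only on the model.

**Algorithm 1 (row-and-column filter, step $t$).**

1. Start with empty orthonormal frames $F$ in $\mathbb R^n$ and $H$ in $\mathbb R^m$.
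2. Apply a function $f$ to each column record. Orthonormalize the resulting vector against $F$, call it $w$, and append it to $F$.
3. Compute $(I-HH^\top)G_tw+H(\zeta+\sqrt m\,d)$, with $\zeta$ a fresh standard Gaussian vector. Append its entries to the row records.
4. Repeat steps 2–3 a fixed number of times. Between rounds, exchange rows with columns, $F$ with $H$, and $G_t$ with $G_t^\top$.
5. Estimate each row of $U_t$ and $V_t$ from its record, and output $\hat U_t\hat V_t^\top$.

#### 3.2.2 Memory Consumption Analysis

For a fixed horizon and accuracy, the records have bounded length. Algorithm 1 therefore stores $O(m+n)$ numbers and uses a bounded number of matrix–vector products per step. Recursion (1) stores $k(m+n)$ numbers. In both cases $O(\log n)$ bits per number suffice.

#### 3.2.3 Optimality Analysis

**Theorem 3.3.** Under Assumption 3.1, fix $t\ge1$.

(a) Every subquadratic tracker satisfies
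$$\operatorname{al}_t(D_t)\le\mathcal A_t^++o_P(1).$$
Moreover, every projection $P$ of rank $o(n)$ that it computes at step $t$ satisfies $U_t^\top PU_t/m\preceq Q^u_t+o_P(1)I$, with the greatest solutions of (3).

(b) For every $\delta>0$, Algorithm 1 with $O(n\log n)$ bits attains $\operatorname{al}_t(D_t)\ge\mathcal A_t^--\delta$ with probability tending to one.

(c) If (3) has a unique solution at each step up to $t$, then $\mathcal A_t^+=\mathcal A_t^-$. This holds whenever $\alpha\lambda^2\,\mathbb E|u_s|^4\,\mathbb E|v_s|^4<1$ for all $s\le t$.

The proof is in Appendix B. Under (c), increasing the memory from $O(n\log n)$ bits to any $o(n^2)$ gains nothing in the limit, even with unlimited computation.

## 4 APPLICATIONS

### 4.1 Gaussian Factors: MLorc Is Optimal

Let $m=n$ and $0<\rho<1$. Let $u_0\sim N(0,I_k)$ and $u_t=\rho u_{t-1}+\sqrt{1-\rho^2}\,\xi_t$, with independent standard Gaussian $\xi_t$, and let $v$ have the same law. Set $q_*(\lambda)=0$ for $\lambda\le1-\rho^2$. Otherwise let $q_*(\lambda)$ be the root in $(0,1)$ of

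$$\lambda(1-q)(1-\rho^2q)=1-\rho^2. \tag{4}$$

We start MLorc from $M_0=[G_0]_k$, where $G_0$ is one gradient of the form (2) with any parameter $\lambda_0>1$. Its limiting alignment $1-1/\lambda_0$ may be arbitrarily small. Competing algorithms receive $U_0,V_0$ exactly.

**Theorem 4.1.**

(a) Suppose $\lambda>1-\rho^2$, and set
$$\beta=\frac{1-q_*(\lambda)}{2-\rho^2-q_*(\lambda)}.$$
Then $\operatorname{al}_t(M_t)$ converges in probability as $n\to\infty$, and its limit tends to $q_*(\lambda)$ as $t\to\infty$.

(b) Along any sequence $t=t_n\to\infty$, every subquadratic tracker has alignment at most $q_*(\lambda)+o_P(1)$.

(c) Along any such sequence, every algorithm with unlimited memory has alignment at most $q_*((1+\rho^2)\lambda)+o_P(1)$.

The proof is in Appendix C.1. Since $q_*$ is nondecreasing, MLorc at twice the batch size is at least as accurate as any use of the full gradient history.

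The theorem also separates momentum compression from gradient projection. For $\lambda\le1$, Theorem 3.3(a) with $t=1$ and no initial knowledge gives $Q_1^u=0$. A subspace of dimension $o(n)$ chosen from one gradient, as in GaLore, then captures none of the signal. By contrast, at $\lambda=0.1$ and $\rho^2=0.99$, MLorc reaches alignment $0.69$ with $\beta\approx0.97$.

**Table 1.** Conditions for positive long-run alignment.

| Method | State | Condition |
|---|---|---|
| Subspace from one gradient | rank $o(n)$ | $\lambda>1$ is necessary |
| MLorc | $2nk$ numbers | $\lambda>1-\rho^2$ is sufficient |
| Any subquadratic tracker | $o(n^2)$ bits | $\lambda>1-\rho^2$ is necessary |
| Any algorithm | unlimited | $\lambda>(1-\rho^2)/(1+\rho^2)$ is necessary |

### 4.2 Sparse Factors: Batch Size Cannot Replace Memory

Let $m=n$ and $k=1$, and take a small sparsity level $\pi>0$. Let $x_t$ be a stationary Bernoulli($\pi$) chain that is redrawn with probability $\sqrt\pi$ at each step and otherwise stays fixed. Put $u_t=x_t/\sqrt\pi$, let $v$ have the same law, and write $\lambda=b\pi$. A *warm start* reveals $U_0,V_0$, and a *cold start* reveals nothing.

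**Theorem 4.2.** Fix $b,\delta>0$. For all sufficiently small $\pi$ and each fixed $t$, the following hold with probability tending to one.

(a) From a cold start, every subquadratic tracker has alignment at most $3\pi$.

(b) From a warm start, Algorithm 1 has alignment at least $1-\delta$.

(c) From a cold start, an algorithm with unlimited memory has alignment at least $1-\delta$, provided $t\ge\lceil\log^2(1/\pi)\rceil$.

The proof is in Appendix C.2. The prior mean already has alignment $\pi$, so (a) says that a positive initial alignment cannot be amplified appreciably. Comparing (a) at any large $b$ with (c) at $b=1$ shows that Theorem 4.1(c) has no analogue that holds for all distributions.

## 5 CONCLUSIONS AND FUTURE WORK

We bounded the accuracy of every subquadratic summary of a low-rank gradient stream and showed when the bound is attained. For square matrices with Gaussian autoregressive factors, no such summary improves on recursive truncation. For general factors, the appropriate state is a short filtering record for each row and column.

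Several questions remain open:

1. Our gradient stream does not respond to the weight updates, and its noise is Gaussian. The results concern gradient estimation and do not establish convergence of training. Weights count as memory if an algorithm reads information back from them.
2. We do not analyze one-pass randomized SVD or the compression of second moments.
3. When one step of (3) has several solutions, the two bounds in Theorem 3.3 may differ.
4. The trade-off at memory $cn^2$, for constant $c>0$, is unknown.

# Appendix

Appendix A states two known facts. Appendix B proves Theorem 3.3, and Appendix C proves Theorems 4.1 and 4.2.

## A Details on Gaussian Channels and Outliers

**Fact A.1** (Reeves et al., 2018). With finite fourth moments, $\mathcal Q^u_t$ is continuous. Its derivative in $\Gamma_s$ along a symmetric matrix $E$ is $\mathbb E[C_{ts}EC_{ts}^\top]$, where $C_{ts}=\operatorname{Cov}(u_t,u_s\mid u_0,y_{1:t})$.

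Consequently, $\mathcal Q^u_t$ is increasing in each argument. It is also $\mathbb E|u_t|^4$-Lipschitz in $\Gamma_t$ for the operator norm.

**Fact A.2** (Benaych-Georges and Nadakuditi, 2012). Put $h(\sigma)=\sigma+1/\sigma$. Let $X\in\mathbb R^{n\times n}$ have a fixed list of nonzero singular values, whose largest value $\sigma>1$ has multiplicity $k$ and singular frames $A,B$. Let $Z$ be an independent standard Gaussian matrix. Then the top $k$ singular values of $X+Z/\sqrt n$ tend to $h(\sigma)$ and stay separated from the rest, and

$$[X+Z/\sqrt n]_k=h(\sigma)\hat A\hat B^\top+o_P(1).$$

The orthonormal frames can be chosen so that $\hat A^\top x=\sqrt{1-\sigma^{-2}}A^\top x+o_P(1)$ for every bounded $x$ independent of $Z$, and likewise for $\hat B$.

The joint statement for the two frames follows from the usual resolvent calculation. Pass to symmetric dilations and restrict to a subspace of fixed dimension containing the perturbation and the test vectors. If the perturbation there is $\Theta$, the restricted resolvent tends to $(h^{-1}(z)I-\Theta)^{-1}$. Its residue at $h(\sigma)$ is $1-\sigma^{-2}$ times the top eigenprojection of $\Theta$.

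## B Proofs for Section 3

Fix a subquadratic tracker. A matrix $P$ is *admissible at step $s$* if:

- $0\preceq P\preceq I$, and $\operatorname{tr}P$ has a deterministic $o(n)$ bound;
- $P$ is a function of $(\omega,U_0,V_0,a_{<s})$ and $\sqrt{\lambda/n}\,U_sV_s^\top+\sigma_nZ_s$, for some deterministic $\sigma_n\to1$.

A matrix $\Gamma\succeq0$ is a *right bound at step $s$* if $V_s^\top PV_s/n\preceq\Gamma+o_P(1)I$ for every admissible $P$. A *left bound* is defined using $U_s^\top PU_s/m$. Neither definition involves $a_s$.

The following lemmas allow each gradient to have any noise level $\sigma_n\to1$. They use only three properties of $V_s$: it has $N=O(n)$ rows, it is independent of $U$ and the noise, and $\mathbb E\|V_s\|_F^2=O(n)$.

### B.1 Lemmas

The first lemma finds the few directions along which a short message is sensitive to a typical row.

**Lemma B.1.** Let $\Phi:\mathbb R^{m\times N}\to\{0,1\}^S$ be measurable and $0<\varepsilon<1$. For fixed $Y$ and standard Gaussian $Z'$, put

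$$a=\Phi(Y+\sqrt\varepsilon Z'),\qquad p_a(Y)=\mathbb P(a),\qquad\Psi_a(Y)=\mathbb E[Z'\mid a].$$

There is a smooth map $P(Y)$, with $0\preceq P\preceq I_N$, such that for all $Y$ and all matrices $V$ with $N$ rows:

(i) $\operatorname{tr}P\le2S/(n\varepsilon^2)$;

(ii) $\sum_ap_a\|\Psi_a(I-P)V\|_F^2\le n\varepsilon^2\|V\|_F^2$;

(iii) $\sum_{i,j}\|(\partial_{ij}P)V\|_F^2\le C\varepsilon^{-5}\|V\|_F^2$.

*Proof.* Discard messages whose preimage has measure zero. The remaining $p_a$ are smooth and positive. Define

$$K=\frac1n\sum_ap_a\Psi_a^\top\Psi_a,\qquad P=K(K+\varepsilon^2I)^{-1}.$$

Jensen's inequality gives

$$e^{\|\Psi_a\|_F^2}\le\mathbb E[e^{\langle\Psi_a,Z'\rangle}\mid a]\le e^{\|\Psi_a\|_F^2/2}/p_a.$$

Hence $\operatorname{tr}K\le\frac2n\sum_ap_a\log(1/p_a)\le2S/n$, which proves (i). The inequality $(I-P)K(I-P)\preceq\varepsilon^2I$ proves (ii).

Differentiating the Gaussian density gives

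$$\sqrt\varepsilon\,\partial_{ij}p_a=\mathbb E[1_aZ'_{ij}],\qquad\sqrt\varepsilon\,\partial_{ij}(p_a\Psi_a)=\mathbb E[1_a(Z'_{ij}Z'-e_ie_j^\top)]. \tag{5}$$

Since $\sum_ap_a\Psi_a=0$, the quotient rule yields

$$n\sqrt\varepsilon\,\partial_{ij}K=\mathbb E[Z'_{ij}\Xi],\qquad\Xi=Z'^\top\Psi_a+\Psi_a^\top Z'-\Psi_a^\top\Psi_a.$$

By conditional Jensen and Hölder, $\mathbb E\|\Xi\|^2\le9\,\mathbb E\|Z'\|^4\le Cn^2$. The variables $Z'_{ij}$ are orthonormal, so Bessel's inequality gives

$$\sum_{i,j}\|(\partial_{ij}K)R\|_F^2\le C\varepsilon^{-1}\|R\|_F^2$$

for every $R$. Apply this with $R=(K+\varepsilon^2I)^{-1}V$ and use

$$\partial_{ij}P=\varepsilon^2(K+\varepsilon^2I)^{-1}(\partial_{ij}K)(K+\varepsilon^2I)^{-1}.$$

This proves (iii). ∎

**Lemma B.2 (simulation).** Suppose $\Gamma_s$ is a right bound at each step $s\le t$. Fix $\ell\in\mathbb N$ and $\delta>0$, and let $J$ be a uniformly random set of $\ell$ rows. For $i\in J$, let

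$$y_{s,i}=\tilde\Gamma_s^{1/2}u_{s,i}+z_{s,i},\qquad\tilde\Gamma_s=\lambda\Gamma_s+\delta I,$$

with independent standard Gaussian $z_{s,i}$.

Consider a simulator that receives $J,\omega,U_0$, all of $V$, the rows of $U$ outside $J$, and these channel outputs. It can generate $\tilde a_{1:t}$ so that the laws of $(J,\omega,U,V,a_{1:t})$ and $(J,\omega,U,V,\tilde a_{1:t})$ have total variation distance $o(1)$.

*Proof.* The distance between two sequentially generated laws is at most the sum of the expected distances between their transition kernels. The expectations may be taken under the true past. We therefore treat one step $s$, condition on $(J,\omega,U,V,a_{<s})$, and drop the index $s$.

Put $\bar V=\sqrt{\lambda/n}\,V$. We may assume $\|\bar V\|_F,\|U_J\|_F\le B_0$. The exception has probability $O(B_0^{-2})$, and we let $B_0\to\infty$ after $n\to\infty$. Constants may depend on $B_0$ and $\ell$. We write $\mathbb E_J$ for the average over $J$, with the indicator of this event included.

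Choose $\varepsilon=\max\{n^{-1/24},(S/n^2)^{1/4}\}$ and split the noise:

$$G=Y+\sqrt\varepsilon Z',\qquad Y=U\bar V^\top+\varsigma Z'',\qquad\varsigma^2=\sigma_n^2-\varepsilon\to1.$$

Apply Lemma B.1 to the map from $G$ to the message. By (i), $P(Y)$ is admissible. Set $W(Y)=P(Y)\bar V$.

Let $\nu$ be the law of $Y$ after the means of the rows in $J$ are set to zero, and define

$$W^J=\mathbb E_\nu[W(Y)\mid Y_{-J}].$$

For $r\in[0,1]$, define a law $\mu_r$ as follows. The rows $Y_{-J}$ have their true law. Given them, $Y_J$ is Gaussian with entrywise variance $\varsigma^2$ and mean

$$U_J\big(W^J+r(\bar V-W^J)\big)^\top.$$

Thus $\mu_1$ is the true law. Given $Y_{-J}$, any two of these laws, including $\nu$, differ by a bounded Gaussian shift. Their likelihood ratios have bounded second moments. For any two of them, $\mu$ and $\mu'$, and any $g\ge0$, it follows that

$$\mathbb E_\mu g\le C(\mathbb E_{\mu'}g^2)^{1/2}. \tag{6}$$

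*Step 1: $W$ depends little on the rows in $J$.* Let $g_J=\sum_{i\in J,\,j}\|\partial_{ij}W\|_F^2$. By (iii), pointwise in $Y$, we have $g_J\le C\varepsilon^{-5}$ and $\mathbb E_Jg_J\le C\varepsilon^{-5}/n$. Since $\mu_1$ does not depend on $J$, inequality (6) gives $\mathbb E_J\mathbb E_\nu g_J\le C\varepsilon^{-5}n^{-1/2}$. Apply the Gaussian Poincaré inequality to $Y_J$ under $\nu$, and then (6) again. Uniformly in $r$,

$$\mathbb E_J\mathbb E_{\mu_r}\|W(Y)-W^J\|_F\le C\varepsilon^{-5/2}n^{-1/4}. \tag{7}$$

*Step 2: the message has nearly the same law under $\mu_0$ and $\mu_1$.* By (5), $\nabla p_a=p_a\Psi_a/\sqrt\varepsilon$. The distance between the two message laws is therefore at most

$$\varepsilon^{-1/2}\int_0^1\mathbb E_{\mu_r}\sum_ap_a\big|\big\langle(\Psi_a)_J,\;U_J(\bar V-W^J)^\top\big\rangle\big|\,dr.$$

Write $\bar V-W^J=(I-P)\bar V+(W-W^J)$. For the first term, (ii) gives, pointwise in $Y$,

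$$\mathbb E_J\sum_ap_a\|(\Psi_a)_J(I-P)\bar V\|_F^2\le C\varepsilon^2.$$

By (6) with $\mu'=\mu_1$, its average contribution is at most $C\sqrt\varepsilon$. For the second term, use (7) and the inequality $\sum_ap_a\langle\Psi_a,E\rangle^2\le\|E\|_F^2$, which follows from conditional Jensen. The average distance is at most

$$C\big(\sqrt\varepsilon+\varepsilon^{-3}n^{-1/4}\big)=o(1).$$

*Step 3: $\mu_0$ can be simulated.* The simulator draws $Y_{-J}$ and computes $W^J$. Neither operation uses $U_J$. Under the true law,

$$W^\top W\preceq\lambda V^\top PV/n\preceq\lambda\Gamma+o_P(1)I.$$

By (7), the matrix $L=W^J\tilde\Gamma^{-1/2}$ therefore satisfies $\|L\|\le\varsigma$ with probability tending to one. If it does not, the simulator outputs an arbitrary message. Otherwise it sets each row $i\in J$ to $Ly_i$ plus independent Gaussian noise of covariance $\varsigma^2I-LL^\top$. These rows have the conditional law prescribed by $\mu_0$. Finally it adds $\sqrt\varepsilon Z'$ and computes the message. Step 2 completes the proof. ∎

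**Lemma B.3.** Every admissible $P$ satisfies $P\preceq\hat P+o(1)I$, where $\hat P$ is an orthogonal projection of rank $o(n)$, chosen as a function of $P$ from a fixed list of size $e^{o(n^2)}$.

*Proof.* Choose $\xi\to0$ with $\xi\ge1/n$ and $\operatorname{tr}P\le\xi^2n$. At most $r=\lceil\xi n\rceil$ eigenvalues exceed $\xi$. The orthonormal $r$-frames have a $\xi$-net in operator norm of size $(3/\xi)^{O(nr)}$. Rounding the top eigenframe to this net gives $P\preceq\hat P+3\xi I$. ∎

**Lemma B.4.** If $\Gamma_s$ is a right bound at each step $s\le t$, then $\mathcal Q_t^u(\lambda\Gamma_{1:t})$ is a left bound at step $t$.

*Proof.* By Lemma B.3 it suffices to treat $\hat P$. Use its index in the list as the message $a_t$, and apply Lemma B.2.

Fix $c\in\mathbb R^k$ and put $x=U_tc$. Define the loss $L(z)=\min\{z^2,\Lambda\}$. For $i\in J$, let $\hat x_i=\sum_{j\notin J}\hat P_{ij}x_j$. Since $\mathbb E\operatorname{tr}\hat P_{JJ}=o(1)$, we have $\hat x_i=(\hat Px)_i+o_P(1)$.

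In the simulated experiment, $\hat x_i$ is determined by the simulator's inputs and randomness. Given these, the variables $x_i$, $i\in J$, are independent, and each has its posterior law given $(u_{0,i},y_{1:t,i})$. The conditional mean of $L(x_i-\hat x_i)$ is thus at least

$$\varrho_i=\inf_z\mathbb E[L(x_i-z)\mid u_{0,i},y_{1:t,i}].$$

The $\varrho_i$ are independent and identically distributed in $[0,\Lambda]$.

Three errors now have standard deviation at most $\Lambda/\sqrt\ell$: the average loss on $J$ around its conditional mean, the average of the $\varrho_i$ around $\mathbb E\varrho_i$, and the sampling error of $J$ in the true experiment. Chebyshev's inequality and Lemma B.2 give, for every $\delta'>0$,

$$\limsup_n\mathbb P\Big(\frac1m\sum_{i\le m}L\big(x_i-(\hat Px)_i\big)<\mathbb E\varrho_i-\delta'\Big)\le\frac{C\Lambda^2}{\delta'^2\ell}.$$

Since $\ell$ is arbitrary, the left side is zero.

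As $\Lambda\to\infty$, $\varrho_i$ increases to the posterior variance. Indeed, for a fixed posterior the minimizers stay bounded, and Fatou's lemma applies. Monotone convergence now gives

$$|(I-\hat P)x|^2/m\ge c^\top\big(\Sigma^u_t-\mathcal Q^u_t(\tilde\Gamma_{1:t})\big)c-o_P(1).$$

Subtract this from $|x|^2/m=c^\top\Sigma^u_tc+o_P(1)$. Let $\delta\to0$ using Fact A.1, and take a finite net of unit vectors $c$. ∎

### B.2 Proof of Theorem 3.3

**(a)** We show by induction on $t$ that the greatest solutions $Q^u_t,Q^v_t$ are left and right bounds. The law of large numbers shows that $\Sigma^u_t,\Sigma^v_t$ are bounds. Apply Lemma B.4 to the stream and to its transpose, whose parameter is $\lambda m/n\to\alpha\lambda$. This shows that one iteration of (3) sends a pair of bounds to a pair of bounds. The iterates decrease to the greatest solution, and a limit of bounds is a bound. The statement about projections follows.

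Now normalize $\|D_t\|_F=1$. Let $P,P'$ project onto its top $\lceil\sqrt n\rceil$ left and right singular vectors. Both are admissible, and $\|D_t-PD_tP'\|\le n^{-1/4}$. Since $U_tV_t^\top$ has rank at most $k$,

$$\langle D_t,U_tV_t^\top\rangle\le\big(\operatorname{tr}[U_t^\top PU_t\,V_t^\top P'V_t]\big)^{1/2}+\sqrt k\,n^{-1/4}\|U_tV_t^\top\|_F.$$

Divide by $\|U_tV_t^\top\|_F$, whose square is $mn(\operatorname{tr}\Sigma^u_t\Sigma^v_t+o_P(1))$.

**(b)** An *ideal row record* consists of $u_0$ and finitely many outputs $\langle c,u_s\rangle+z$, with deterministic $c$ and independent standard Gaussian $z$. It is equivalent to the channel of Section 3.2, with $\Gamma_s$ equal to the sum of $cc^\top$ over the outputs at time $s$. Ideal column records are defined likewise.

We maintain the following invariant: the stored records are within $o_P(\sqrt n)$, in total Euclidean norm, of independent ideal records.

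At step $t$, choose the functions $f_1,f_2,\dots$ of the column record to be bounded, Lipschitz and orthonormal in $L^2$ of the ideal law. Choose the row functions $g_1,g_2,\dots$ in the same way. By the invariant and the law of large numbers, the columns of $F$ and $H$ are within $o_P(1)$ of these functions evaluated on the ideal records and divided by $\sqrt n$ or $\sqrt m$.

For a new function $f$, set

$$c=\sqrt\lambda\,\mathbb E[v_tf],\qquad d_l=\mathbb E[g_l\langle c,u_t\rangle].$$

Given the signals, all previous operations depend on $Z_t$ only through $Z_tF$ and $H^\top Z_t$, where $F$ is the frame before $w$ is appended. Successive Gaussian conditioning leaves the block orthogonal to both frames untouched. Hence $(I-HH^\top)Z_tw+H\zeta$ is a standard Gaussian vector independent of the signals and the past.

Moreover, $\sqrt{\lambda/n}\,V_t^\top w=c+o_P(1)$ and $H^\top U_tc=\sqrt m\,(d+o_P(1))$. Step 3 therefore returns $U_tc$ plus fresh Gaussian noise, up to an error $o_P(\sqrt n)$. This preserves the invariant. So does clipping the entries at $\pm n$ and rounding them to precision $1/n$.

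The row SNR accumulated at step $t$ is $\lambda\sum_l\mathbb E[v_tf_l]\,\mathbb E[v_tf_l]^\top$. Bounded Lipschitz functions are dense in $L^2$. By enlarging the family, we can therefore bring this arbitrarily close to $\lambda\mathbb E\hat v_t\hat v_t^\top$, where $\hat v_t$ is the posterior mean given the current column record. The transposed operation supplies SNR arbitrarily close to $\alpha\lambda\mathbb E\hat u_t\hat u_t^\top$.

Alternating the two operations approximates the iteration of (3) from zero, which increases to the least solution. Any fixed number of iterations depends continuously on the earlier SNRs. Choosing the accuracies backwards from step $t$ thus approximates the whole sequence of least solutions. Finally, use Lipschitz approximations of the posterior means in step 5. By the law of large numbers, the limiting alignment can be made arbitrarily close to $\mathcal A^-_t$. If $\mathcal A_t^-=0$, output zero.

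**(c)** Consider two solutions with the same past. Applying Fact A.1 twice gives

$$\|Q^u_s-\tilde Q^u_s\|\le\alpha\lambda^2\,\mathbb E|u_s|^4\,\mathbb E|v_s|^4\,\|Q^u_s-\tilde Q^u_s\|.$$

Under the stated condition they coincide. Induction on $s$ completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**(a)** *Reduction to two variables.* Put $\theta=\sqrt\lambda$ and $q_*=q_*(\lambda)$. We claim that there are orthonormal frames $A_t,B_t$ and numbers $\sigma_t>1$, $q_t\in(0,1)$ such that

$$M_t/\sqrt n=h(\sigma_t)A_tB_t^\top+o_P(1),$$

and both $A_t^\top U_t/\sqrt n$ and $B_t^\top V_t/\sqrt n$ tend to $\sqrt{q_t}\,I_k$. This implies $\operatorname{al}_t(M_t)\to q_t$. Fact A.2 gives the claim at $t=0$.

Assume the claim at $t-1$, and put $p=\rho^2q_{t-1}$ and $\kappa=\beta h(\sigma_{t-1})$. The innovations are independent of the frames, so the overlaps with $U_t,V_t$ tend to $\sqrt p\,I_k$. In suitable left and right bases, the matrix $\beta M_{t-1}/\sqrt n+\theta U_tV_t^\top/n$ is then, up to $o_P(1)$, a direct sum of $k$ copies of

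$$\kappa\,xx^\top+\theta\,yy^\top,$$

where $x,y\in\mathbb R^2$ are unit vectors with $\langle x,y\rangle=\sqrt p$.

The top eigenvalue of this block is the larger root $\sigma_t$ of $(\sigma-\kappa)(\sigma-\theta)=\kappa\theta p$. Denote this root by $T(\sigma_{t-1},p)$. With $\eta_t=1/\sigma_t$, its eigenvector is proportional to $(I-\theta\eta_tyy^\top)^{-1}x$. Provided $\sigma_t>1$, Fact A.2 gives the claim with

$$q_t=\frac{(1-\eta_t^2)\,p}{p+(1-p)(1-\theta\eta_t)^2}. \tag{8}$$

The spectral gap makes the $o_P(1)$ errors harmless.

Write $p_*=\rho^2q_*$. Equation (4) gives

$$\gamma^2:=\frac1\beta-1=\frac{1-\rho^2}{1-q_*}=\lambda(1-p_*),\qquad\gamma>0. \tag{9}$$

If $\lambda\le1$, then $\beta>1/2$ and $\sigma_t\ge\kappa\ge2\beta>1$. If $\lambda>1$, then $\sigma_t\ge\theta>1$. This completes the induction. Also, $\sigma_t\le\theta+\beta(\sigma_{t-1}+1)$, so $\sigma_t$ is bounded.

*The fixed point.* Define

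$$\Delta(\eta,p)=\rho^2(1-\eta^2)-p-(1-p)(1-\theta\eta)^2,$$

$$c(\eta)=\beta(1+\eta^2),\qquad R(\eta)=\frac{(1-c(\eta))(1-\theta\eta)}{c(\eta)\,\theta\eta},\qquad\eta_*=\theta(1-q_*).$$

By (8), $q_t/q_{t-1}-1$ equals $\Delta(\eta_t,p)$ divided by a number in $(0,1]$. For fixed $\eta_t$, the right side of (8) is increasing in $p$. Substituting (4) gives

$$\theta\eta_*=\frac{1-\rho^2}{1-p_*}<1,\qquad c(\eta_*)=\frac{1-q_*}{1-p_*}<1,\qquad R(\eta_*)=p_*,$$

$$\Delta(\eta,p_*)=-\big(\rho^2+\lambda(1-p_*)\big)(\eta-\eta_*)^2. \tag{10}$$

Put $\eta_\circ=\min\{\gamma,1/\theta\}$. For $\eta=1/\sigma$, the quadratic defining $T$ shows that

$$\sigma\ge T(\sigma,p)\iff\eta\le\eta_\circ\ \text{ and }\ p\le R(\eta). \tag{11}$$

The identities above give $\eta_*<\eta_\circ$ and show that $\sigma_*=1/\eta_*$ satisfies $T(\sigma_*,p_*)=\sigma_*$.

*Upper limits.* The derivative $\partial_p\Delta=-\theta\eta(2-\theta\eta)$ is negative and bounded away from zero at the points $\eta_t$. By (10), $q_{t-1}\le q_*$ implies $q_t\le q_*$. If instead $q_{t-1}>q_*$, then $q_t\le q_{t-1}(1-c_0(q_{t-1}-q_*))$ for a constant $c_0>0$. Hence $\limsup q_t\le q_*$.

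For $\sigma\ge1$, the map $T$ is increasing in both arguments and $\beta$-Lipschitz in $\sigma$. It follows that $\limsup\sigma_t\le\sigma_*$.

*Lower limit.* Consider the polynomial

$$\begin{aligned}\psi(\eta)&=c(\eta)\,\Delta(\eta,R(\eta))\\&=-(2-\beta-\rho^2\beta)+\theta(3-\beta)\eta+(\beta-\lambda)\eta^2-\theta\beta\eta^3-\rho^2\beta\eta^4.\end{aligned}$$

By Descartes' rule it has at most two positive roots, and one is $\eta_*$. We have $R(\eta_\circ)=0$, and (9) gives $\eta_\circ^2\le\gamma/\theta<1$. There are two cases.

- If $\eta_\circ=1/\theta$, then $\Delta(\eta_\circ,0)=\rho^2(1-\eta_\circ^2)>0$.
- If $\eta_\circ=\gamma$, then (9) gives $0\le1-\theta\gamma<1-\gamma^2<\rho^2$, so again $\Delta(\eta_\circ,0)>0$.

Thus $\psi(\eta_\circ)>0$. Since $\psi$ is eventually negative, its second root exceeds $\eta_\circ$. Consequently $\psi>0$ on $(\eta_*,\eta_\circ]$.

Suppose $\underline q=\liminf q_t<q_*$. Put $\underline p=\rho^2\underline q$ and $\bar\eta=\limsup\eta_t$. Monotonicity and continuity give $1/\bar\eta\ge T(1/\bar\eta,\underline p)$. By (11), $\eta_*\le\bar\eta\le\eta_\circ$ and $\underline p\le R(\bar\eta)$.

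It follows that $\Delta(\eta,\underline p)>0$ at both $\eta_*$ and $\bar\eta$. By concavity in $\eta$, it is positive between them. All limit points of $\eta_t$ lie in this interval. Continuity and monotonicity in $p$ therefore give, for some $\delta>0$ and all large $t$,

$$q_t\ge(1+\delta)\min\{q_{t-1},\underline q+\delta\}.$$

Since $q_t>0$, this contradicts the definition of $\underline q$. Hence $q_t\to q_*$.

**(b)** Fix a window length $L$ and reveal the signals at time $t_n-L$. By the Markov property, the tracker can sample its earlier history from the correct conditional law using its seed. Theorem 3.3(a) with horizon $L$ therefore applies.

Put $\phi(x)=x/(1-x)$. For a standard Gaussian scalar under Gaussian observations, explained variance $x$ corresponds to added precision $\phi(x)$. The greatest solutions of (3) are thus $Q^u_s=Q^v_s=r_sI$, where $r_0=1$ and

$$\phi(r_s)=\phi(\rho^2r_{s-1})+\lambda r_s.$$

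By monotonicity, $r_s$ decreases to a fixed point. Since

$$\phi(r)-\phi(\rho^2r)=\frac{(1-\rho^2)r}{(1-r)(1-\rho^2r)}, \tag{12}$$

that fixed point is at most $q_*(\lambda)$. The alignment is at most $r_L+o_P(1)$, and we let $L\to\infty$.

**(c)** Reduce to a window of length $L$ as above, but allow admissible matrices to depend on the whole window. Call $(r_1,\dots,r_L)$ *valid* if each $r_sI$ is a left bound for $U_s$ and a right bound for $V_s$ in this sense. The all-ones vector is valid.

Regard $[G_1\ \cdots\ G_L]$ as one gradient, with factors $[U_1\ \cdots\ U_L]$ and $\operatorname{diag}(V_1,\dots,V_L)$. A subspace of $\mathbb R^{Ln}$ of dimension $o(n)$ lies in the direct sum of its $L$ block projections, each of dimension $o(n)$. By Lemma B.3, a valid vector therefore gives the right bound $\operatorname{diag}(r_1I,\dots,r_LI)$.

Apply Lemma B.4, and repeat the argument with the transposed gradients. We obtain another valid vector. Its $s$-th entry is the variance of one coordinate of $u_s$ explained by $u_0$ and all $L$ channel outputs, at SNRs $\lambda r_1,\dots,\lambda r_L$. Iteration gives a valid fixed point $(r_{s,L})_{s\le L}$. As in Theorem 3.3(a), the final alignment is at most $r_{L,L}+o_P(1)$.

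Let $\bar r=\lim_{j\to\infty}\sup_{j\le s\le L}r_{s,L}$, where the supremum is over both $s$ and $L$. Let $f\in[0,1)$ solve

$$\phi(f)-\phi(\rho^2f)=\lambda\bar r.$$

By the Kalman recursion, observations up to time $s$ contribute precision at most $\phi(f)+o(1)$ as $s\to\infty$, uniformly in $L$. By time reversal, later observations contribute at most $\phi(\rho^2f)+o(1)$. These precisions add, and $\phi^{-1}$ is subadditive. Hence

$$\limsup_Lr_{L,L}\le f,\qquad\bar r\le(1+\rho^2)f.$$

By (12), either $f=0$ or $(1+\rho^2)\lambda(1-f)(1-\rho^2f)\ge1-\rho^2$. In both cases $f\le q_*((1+\rho^2)\lambda)$. ∎

### C.2 Proof of Theorem 4.2

By symmetry, the extreme solutions of (3) have $Q_t^u=Q_t^v=q_t$, and their alignment is $q_t$. The channel for $x_t$ has SNR $bq_t$, and $q_t=\mathbb E\hat x_t^2/\pi$. Put $w=\lceil\log^2(1/\pi)\rceil$. The chain changes during $w$ steps with probability at most $2w\pi^{3/2}$.

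**(a)** Take the greatest solutions, starting from $q_0=\pi$. Before the new observation, the value of $\mathbb E\hat x_t^2/\pi$ is $\pi+(1-\sqrt\pi)^2(q_{t-1}-\pi)$. By Fact A.1, the derivative of $\mathbb E\hat x_t^2$ in the current SNR is $\mathbb E[\hat x_t^2(1-\hat x_t)^2]\le\mathbb E\hat x_t^2$. Thus $q_{t-1}\le2\pi$ implies

$$q_t\le e^{bq_t}(2-\sqrt\pi)\pi.$$

Since $q_t\le1$, we first obtain $q_t\le2e^b\pi$. Substituting this into the exponent gives $q_t\le2\pi$ for all sufficiently small $\pi$. Induction and Theorem 3.3(a) prove the claim.

**(b)** Take the least solutions, and assume inductively that $q_s\ge1/2$ for $s<t$. If $t\le w$, estimate $x_t$ by $x_0$. Otherwise use the preceding $w$ channel outputs, degraded to SNR $b/2$, and threshold their average. The error probability is at most $2w\pi^{3/2}+e^{-bw/16}$. Therefore

$$1-q_t\le2w\sqrt\pi+\pi^{-1}e^{-bw/16}.$$

The right side tends to zero with $\pi$, uniformly in $t$. This closes the induction, and Theorem 3.3(b) applies.

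**(c)** Sum the last $w$ gradients. With probability tending to one, the sum is

$$w\sqrt{b\pi n}\,(X+E)+\sqrt w\,Z,\qquad X=\frac{U_tV_t^\top}{\|U_tV_t^\top\|_F},\qquad\|E\|_F\le C\sqrt w\,\pi^{1/4},$$

where $Z$ is standard Gaussian. The bound on $E$ follows from the law of large numbers and $\mathbb E(u_s-u_t)^2\le2w\sqrt\pi$ within the window.

Output the matrix $D$ that maximizes the inner product with this sum among normalized indicators of submatrices having at most $2\pi n$ rows and columns. With probability tending to one, $X$ is a candidate. There are at most $\exp(4\pi n\log(e/\pi))$ candidates. A Gaussian union bound shows that, with probability tending to one, all of them satisfy $|\langle Z,D\rangle|\le3\sqrt{\pi n\log(e/\pi)}$. Comparing the maximizer with $X$ gives

$$\langle D,X\rangle\ge1-2\|E\|_F-6\sqrt{\frac{\log(e/\pi)}{bw}}.$$

This is at least $1-\delta$ for all sufficiently small $\pi$. ∎
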